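\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\dd}{\,\mathrm d}

\title{Legendre Localization by Dilation for Christoffel--Nevai Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng and Yang obtain rates for Christoffel--Nevai screening from a localization theorem for total-degree Legendre kernels. We give a short proof of that theorem, including its explicit constants. The proof uses the reproducing property of the kernel and the fact that a convex set contains its contractions toward any of its points. It needs no orthogonal basis, recurrence, trigonometric estimate, or quantitative lower bound on the kernel diagonal. It also proves more. In degree $d$ on $[-1,1]^m$, the second moment of the Nevai measure is at most $4m^2/(d+1)$ at every point, whereas the original bound is an average with a constant exponential in $m$. For $d\ge m$ the new uniform bound is optimal up to an absolute factor. The argument applies to the uniform prior on any convex body.
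\end{abstract}

\noindent\textbf{Keywords.}
Bayesian inverse problems; posterior screening; Nevai score; Christoffel function; reproducing kernel; convex body.

\section{Introduction}

In a Bayesian inverse problem, each value of the likelihood may cost a solve of the forward model. Deng and Yang \cite{DengYang2026} spend these solves on a pilot sample and then rank further prior draws by polynomial scores. Their Nevai score at a point is an average of the likelihood against a squared reproducing kernel, so it is accurate when that kernel concentrates near the point. Their central estimate, the quantitative Legendre localization theorem \cite[Theorem~4.3]{DengYang2026}, measures this concentration for the uniform prior on $[-1,1]^m$. In total degree $d$, the mean second moment of the normalized squared kernel is $O_m(d^{-1})$. The rates for both of their scores and for the screening regret are deduced from it.

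The second moment is a quotient, and the original proof treats its two parts separately. The numerator is computed from the Legendre recurrence, integrated, and bounded by counting multi-indices. The denominator is the kernel diagonal. It is bounded below by passing to a tensor-product subspace, comparing the Legendre and Chebyshev measures, and estimating a trigonometric sum.

Our approach does not estimate the size of either part. The numerator is controlled by the increase of the diagonal from degree $d-1$ to degree $d+1$, so it suffices to compare consecutive diagonals. Contracting the domain toward the evaluation point shows that, from degree $n-1$ to degree $n$, the diagonal grows by a factor of at most $(1+m/n)^2$. The theorem follows at once.

The averaging operators are due to Nevai \cite{Nevai1979}, as is the idea of deriving their localization, in one variable, from slow growth of the diagonal. Nevai, Totik, and Zhang \cite{NevaiTotikZhang1991} proved uniform versions, and Breuer, Last, and Simon \cite[Section~2]{BreuerLastSimon2010} proved a converse. Our bound on the numerator is the Christoffel--Darboux formula \cite{DunklXu2001} written with projections, in the spirit of its commutator proof \cite{Simon2008}. It corresponds to the boundary identity in \cite{DengYang2026}. In several variables, the size and asymptotics of the diagonal are studied in \cite{DitzianPrymak2016,Huang2026,KrooLubinsky2013}, and normalized squares of damped tensor Chebyshev kernels in \cite{GriblingDeKlerkVera2026}. Differentiating along dilations is the familiar device behind Rellich's identity \cite{Rellich1940}. The case $n=1$ of our comparison is the bound of Kannan, Lov\'asz, and Simonovits \cite{KLS1995} on the radius of an isotropic convex body. What we add is the comparison in every degree, for which we know no earlier reference, and its use for localization.

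Section~\ref{sec:kernels} fixes the notation. Section~\ref{sec:localization} contains the whole proof of the localization theorem and relies on none of the cited results. Section~\ref{sec:screening} records the consequences for screening, and Section~\ref{sec:conclusion} describes their scope. Two supplementary statements are proved in Appendix~\ref{app:proofs}.

\section{Polynomial kernels and Nevai averages}
\label{sec:kernels}

Let $m\ge1$ and let $\Omega\subset\R^m$ be a convex body, that is, a compact convex set with nonempty interior. Let $\rho$ be the uniform probability measure on $\Omega$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of real $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm.

Let $\cP_d$ be the space of polynomials of total degree at most $d$. For $\bxi\in\Omega$, the kernel $K_d(\bxi,\cdot)$ is the unique element of $\cP_d$ such that
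\begin{equation}
 \langle K_d(\bxi,\cdot),p\rangle=p(\bxi),\qquad p\in\cP_d.
 \label{eq:reproducing}
\end{equation}
Its diagonal is $\cK_d(\bxi):=K_d(\bxi,\bxi)=\|K_d(\bxi,\cdot)\|^2>0$. Hence
\[
 \dd\pi_{d,\bxi}(\bzeta):=\frac{K_d(\bxi,\bzeta)^2}{\cK_d(\bxi)}\dd\rho(\bzeta)
\]
is a probability measure, the Nevai measure at $\bxi$. Its second moment about $\bxi$, and the mean of that moment, are
\[
 \mathfrak m_{2,d}(\bxi):=\int|\bzeta-\bxi|^2\dd\pi_{d,\bxi}(\bzeta),
 \qquad
 \mathcal V_{d,m}:=\int\mathfrak m_{2,d}\dd\rho.
\]
The Nevai score of a feature likelihood $\bar L:\Omega\to[0,1]$ is $T_d(\bxi):=\int\bar L\dd\pi_{d,\bxi}$. If $\bar L$ is $\ell$-Lipschitz, Jensen's inequality gives
\begin{equation}
 |T_d(\bxi)-\bar L(\bxi)|^2\le\ell^2\,\mathfrak m_{2,d}(\bxi).
 \label{eq:jensen}
\end{equation}

For any orthonormal basis $(p_i)$ of $\cP_d$ one has $K_d(\bxi,\bzeta)=\sum_ip_i(\bxi)p_i(\bzeta)$. On $\Omega=[-1,1]^m$, therefore, $K_d$ is the total-degree Legendre kernel, and the quantities above are those of \cite[Section~4]{DengYang2026}.

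\section{Kernel localization}
\label{sec:localization}

\subsection{Consecutive degrees and the second moment}

Fix $\bxi\in\Omega$ and abbreviate
\[
 k_n:=K_n(\bxi,\cdot),\qquad \cK_n:=\cK_n(\bxi),\qquad g_n:=k_n-k_{n-1}\quad(n\ge1).
\]
Both $k_n$ and $k_{n-1}$ reproduce $\cP_{n-1}$, so
\begin{equation}
 g_n\perp\cP_{n-1},\qquad \|g_n\|^2=\cK_n-\cK_{n-1}.
 \label{eq:increment}
\end{equation}

\begin{lemma}
\label{lem:ratio}
For every $n\ge1$, we have $\cK_n\le(1+m/n)^2\,\cK_{n-1}$.
\end{lemma}

\begin{proof}
Let $f\in\cP_n$ and put $Df:=(\bzeta-\bxi)\cdot\nabla f$. For $0<t\le1$, convexity gives $\bxi+t(\Omega-\bxi)\subseteq\Omega$, and hence
\[
 t^m\int f\bigl(\bxi+t(\bzeta-\bxi)\bigr)^2\dd\rho(\bzeta)
 =\int_{\bxi+t(\Omega-\bxi)}f^2\dd\rho\le\|f\|^2 .
\]
Equality holds at $t=1$, so the derivative of the left side there is nonnegative:
\begin{equation}
 m\|f\|^2+2\langle f,Df\rangle\ge0.
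 \label{eq:dilation}
\end{equation}
The polynomial $Df\in\cP_n$ vanishes at $\bxi$, and $Df-nf\in\cP_{n-1}$ because the terms of degree $n$ cancel. By \eqref{eq:reproducing} and \eqref{eq:increment},
\[
 \langle k_n,Df\rangle=0,\qquad \langle g_n,Df\rangle=n\langle g_n,f\rangle.
\]
For $f=k_{n-1}+sg_n=k_n-(1-s)g_n$, inequality \eqref{eq:dilation} thus reads
\[
 m\cK_{n-1}+\bigl[ms^2-2ns(1-s)\bigr]\|g_n\|^2\ge0 .
\]
At $s=n/(2n+m)$ the bracket equals $-n^2/(2n+m)$. Therefore $\cK_n-\cK_{n-1}\le m(2n+m)n^{-2}\cK_{n-1}$, which is the claim.
\end{proof}

\begin{theorem}[Uniform localization on convex bodies]
\label{thm:localization}
Suppose that $\Omega$ lies in a ball of radius $r$. For every $d\ge0$ and every $\bxi\in\Omega$,
\begin{equation}
 \mathfrak m_{2,d}(\bxi)\le\frac{4r^2m}{d+1}.
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Translate so that the ball is centered at the origin, and put $\varepsilon:=m/(d+1)$. Since $|\bzeta-\bxi|\le2r$ on $\Omega$, we may assume $\varepsilon<1$. In particular, $d\ge1$.

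Let $u_j:=(\zeta_j-\xi_j)k_d$ for $1\le j\le m$. Then
\begin{align}
 u_j-\zeta_jg_d&=\zeta_jk_{d-1}-\xi_jk_d\ \in\ \cP_d,
 \label{eq:high}\\
 u_j+\zeta_jg_{d+1}&=(\zeta_j-\xi_j)k_{d+1}+\xi_jg_{d+1}\ \perp\ \cP_d .
 \notag
\end{align}
The orthogonality follows from \eqref{eq:increment} and from $\langle k_{d+1},(\zeta_j-\xi_j)p\rangle=0$ for $p\in\cP_d$. If $\Pi$ is the orthogonal projection onto $\cP_d$, we obtain $u_j=(I-\Pi)(\zeta_jg_d)-\Pi(\zeta_jg_{d+1})$. By Pythagoras, $\|u_j\|^2\le\|\zeta_jg_d\|^2+\|\zeta_jg_{d+1}\|^2$. Summing over $j$ and using $|\bzeta|\le r$ gives
\[
 \cK_d\,\mathfrak m_{2,d}(\bxi)=\sum_{j=1}^m\|u_j\|^2
 \le r^2\bigl(\|g_d\|^2+\|g_{d+1}\|^2\bigr)=r^2(\cK_{d+1}-\cK_{d-1}).
\]
By Lemma~\ref{lem:ratio},
\[
 \cK_{d+1}\le(1+\varepsilon)^2\cK_d,\qquad
 \cK_{d-1}\ge\Bigl(1-\frac{m}{d+m}\Bigr)^2\cK_d\ge(1-\varepsilon)^2\cK_d .
\]
Hence $\cK_{d+1}-\cK_{d-1}\le4\varepsilon\cK_d$, and \eqref{eq:main} follows.
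\end{proof}

\subsection{Total-degree Legendre spaces}

The cube $[-1,1]^m$ lies in a ball of radius $\sqrt m$. The theorem of Deng and Yang now requires only a comparison of constants.

\begin{corollary}[Legendre localization]
\label{cor:legendre}
Let $\Omega=[-1,1]^m$. For all $m\ge1$ and $d\ge0$,
\begin{equation}
 \mathcal V_{d,m}\le\frac{4m^2}{d+1}
 \le\frac{2m(2\pi)^m}{3}\,\frac{\binom{d+m-1}{m-1}}{(\lfloor d/m\rfloor+1)^m},
 \label{eq:legendre-one}
\end{equation}
and
\begin{equation}
 \mathcal V_{d,m}\le\frac{C_m}{d+1},\qquad
 C_m:=\frac{2^{m+1}(2\pi)^mm^{m+1}}{3(m-1)!}.
 \label{eq:legendre-two}
\end{equation}
If $\bar L$ is $\ell$-Lipschitz, then
\begin{equation}
 \|T_d-\bar L\|\le\ell\sqrt{\mathcal V_{d,m}}
 \le\frac{2m\ell}{\sqrt{d+1}}\le\ell\sqrt{\frac{C_m}{d+1}}.
 \label{eq:legendre-three}
\end{equation}
\end{corollary}

\begin{proof}
Integrating \eqref{eq:main} with $r^2=m$ gives the first inequality in \eqref{eq:legendre-one}. The second follows from $(2\pi)^m\ge6m$ and
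\[
 (d+1)\binom{d+m-1}{m-1}=(d+1)\prod_{i=1}^{m-1}\Bigl(1+\frac di\Bigr)\ge\Bigl(1+\frac dm\Bigr)^m .
\]
Since $m^{m-1}\ge(m-1)!$, we have $C_m\ge4m^2$, which gives \eqref{eq:legendre-two}. Integrating \eqref{eq:jensen} then gives \eqref{eq:legendre-three}.
\end{proof}

Corollary~\ref{cor:legendre} contains every assertion of \cite[Theorem~4.3]{DengYang2026}, where the last two displays are stated only for $d\ge m$. In that range, the next result shows that the uniform bound $4m^2/(d+1)$ is within a factor $32$ of the best possible.

\begin{proposition}
\label{prop:lower}
For $\Omega=[-1,1]^m$ and $d\ge1$,
\[
 \sup_{\bxi\in\Omega}\mathfrak m_{2,d}(\bxi)\ge\frac{m^2}{4(d+m)}.
\]
\end{proposition}

\noindent\emph{See Appendix~\ref{app:lower} for the proof.}

\section{Score approximation and screening}
\label{sec:screening}

We now carry the improved bound through the applications in \cite[Section~4]{DengYang2026}. Only the constants, the uniformity in $\bxi$, and the class of domains are new here. Throughout, $\Omega$ lies in a ball of radius $r$, the function $\bar L$ is $\ell$-Lipschitz, and
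\[
 b_d:=2r\ell\sqrt{\frac{m}{d+1}} .
\]
On the cube, $b_d=2m\ell/\sqrt{d+1}$. By \eqref{eq:jensen} and Theorem~\ref{thm:localization},
\begin{equation}
 \sup_{\Omega}|T_d-\bar L|\le b_d .
 \label{eq:uniform-nevai}
\end{equation}

\subsection{The Christoffel ratio}

The second score in \cite{DengYang2026} is
\[
 R_d(\bxi):=\cK_d(\bxi)\min\Bigl\{\int p^2\bar L\dd\rho:\ p\in\cP_d,\ p(\bxi)=1\Bigr\}.
\]
The integrated estimates of \cite[Corollary~4.5]{DengYang2026} become pointwise ones.

\begin{corollary}
\label{cor:christoffel}
If $\bar L\ge a>0$, then everywhere on $\Omega$,
\[
 0\le T_d-R_d\le\frac{b_d^2}{a},\qquad |R_d-\bar L|\le(1+a^{-1/2})\,b_d .
\]
\end{corollary}

\noindent\emph{See Appendix~\ref{app:christoffel} for the proof.}

\subsection{Finite pilots and posterior-mass regret}

Let $\mu_0$ be a prior on a separable Banach space $\X$. Let $L:\X\to[0,1]$ be a measurable likelihood with $Z:=\int L\dd\mu_0>0$, and let $\dd\mu^y=Z^{-1}L\dd\mu_0$ be the posterior. Suppose that a measurable feature map $\Xi:\X\to\Omega$ has law $\rho$ under $\mu_0$ and that $\E_{\mu_0}[L\mid\Xi]=\bar L\circ\Xi$. Given independent prior draws $Q_1,\ldots,Q_M$, the empirical Nevai score and its clipped version on $\X$ are
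\[
 \widehat T(\bxi):=\frac1M\sum_{i=1}^ML(Q_i)\frac{K_d(\bxi,\Xi(Q_i))^2}{\cK_d(\bxi)},
 \qquad S:=\min\{1,\widehat T\circ\Xi\}.
\]
Fix $0<\alpha<1$. Among sets of prior mass $\alpha$, let $A^*$ maximize $\int_AL\dd\mu_0$ and let $A^S$ maximize $\int_AS\dd\mu_0$, with ties resolved measurably. Put $\chi:=\int\cK_d(\bzeta)^2\dd\rho(\bzeta)$.

\begin{corollary}[Screening bound]
\label{cor:regret}
With expectations taken over the pilot,
\[
 Z\,\E\bigl[\mu^y(A^*)-\mu^y(A^S)\bigr]
 \le\E\|S-L\|_{L^2(\mu_0)}
 \le\|L-\bar L\circ\Xi\|_{L^2(\mu_0)}+b_d+\sqrt{\frac{\chi}{M}} .
\]
\end{corollary}

\begin{proof}
We argue as in \cite[Theorems~4.6 and~4.8]{DengYang2026}. By the choice of $A^S$,
\[
 Z\bigl[\mu^y(A^*)-\mu^y(A^S)\bigr]
 \le\int(L-S)(\mathbf 1_{A^*}-\mathbf 1_{A^S})\dd\mu_0\le\|L-S\|_{L^2(\mu_0)} .
\]
Each summand in $\widehat T(\bxi)$ has mean $T_d(\bxi)$ and, by Cauchy--Schwarz, lies between $0$ and $\cK_d(\Xi(Q_i))$. Thus $\widehat T(\bxi)$ has variance at most $\chi/M$, and $\E\|\widehat T-T_d\|\le\sqrt{\chi/M}$. Since $|S-L|\le|\widehat T\circ\Xi-L|$, the triangle inequality and \eqref{eq:uniform-nevai} finish the proof.
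\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Legendre localization follows from a comparison of kernel diagonals in consecutive degrees, and that comparison follows from convexity by one differentiation. The resulting estimate holds at every point of any convex body, including its boundary. On the cube it replaces a constant exponential in $m$ by $4m^2$.

The improved dependence on dimension concerns the localization term only. The pilot term in Corollary~\ref{cor:regret} still grows with the size of the polynomial space. Proposition~\ref{prop:lower} establishes optimality for the uniform second moment, and we do not claim that the rate $d^{-1/2}$ for Lipschitz likelihoods is optimal. The filtered Gaussian results of \cite{DengYang2026} concern a different score and are not treated here.

\appendix
\section{Proofs of supplementary results}
\label{app:proofs}

Neither argument below is needed for Theorem~\ref{thm:localization} or Corollary~\ref{cor:legendre}.

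\subsection{Lower bound on the cube}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $p_\nu$, $\nu\in\mathbb N_0^m$, be the orthonormal Legendre products, and write $|\nu|_1=\sum_j\nu_j$. Then $g_d=\sum_{|\nu|_1=d}p_\nu(\bxi)p_\nu$. For $|\nu|_1=d$, the classical three-term recurrence gives
\[
 (I-\Pi)(\zeta_jp_\nu)=a_{\nu_j+1}\,p_{\nu+\mathbf e_j},\qquad a_n^2=\frac{n^2}{4n^2-1}\ge\frac14,
\]
where $\mathbf e_j$ is the $j$-th unit vector. By \eqref{eq:high}, $\|u_j\|^2\ge\|(I-\Pi)(\zeta_jg_d)\|^2\ge\|g_d\|^2/4$. Summing over $j$ yields
\[
 \cK_d(\bxi)\,\mathfrak m_{2,d}(\bxi)\ge\frac m4\bigl(\cK_d(\bxi)-\cK_{d-1}(\bxi)\bigr).
\]
Integrate in $\bxi$ and use $\int\cK_n\dd\rho=\dim\cP_n=\binom{n+m}{m}$. This gives
\[
 \sup_\Omega\mathfrak m_{2,d}\ge\frac m4\Bigl(1-\frac{d}{d+m}\Bigr)=\frac{m^2}{4(d+m)} .\qedhere
\]
\end{proof}

\subsection{Christoffel estimates}
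\label{app:christoffel}

\begin{proof}[Proof of Corollary~\ref{cor:christoffel}]
Following Nevai \cite{Nevai1979}, we place $R_d$ between a harmonic and an arithmetic mean. Fix $\bxi$ and put $h:=(\int\bar L^{-1}\dd\pi_{d,\bxi})^{-1}$. The choice $p=k_d/\cK_d$ shows that $R_d(\bxi)\le T_d(\bxi)$. For any $p\in\cP_d$ with $p(\bxi)=1$, Cauchy--Schwarz gives
\[
 1=\langle p,k_d\rangle^2\le\frac{\cK_d}{h}\int p^2\bar L\dd\rho,
\]
so $R_d(\bxi)\ge h$. With $c:=\bar L(\bxi)$,
\[
 T_d(\bxi)-h\le T_d(\bxi)-2c+\frac{c^2}{h}
 =\int\frac{(\bar L-c)^2}{\bar L}\dd\pi_{d,\bxi}
 \le\frac{\ell^2}{a}\,\mathfrak m_{2,d}(\bxi)\le\frac{b_d^2}{a}.
\]
This is the first estimate. Since $0\le T_d-R_d\le1$, it implies $T_d-R_d\le b_d/\sqrt a$. Combining this with \eqref{eq:uniform-nevai} gives the second.
\end{proof}

\begingroup\small\sloppy
\endgroup
\end{document}
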